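# High-Precision Fidelity Estimation under Arbitrary Noise with a Constant Number of Fixed Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common randomized measurements estimate the infidelity $\epsilon$ to a pure target with multiplicative precision from $\mathcal O(1/\epsilon)$ Clifford circuits, provided the noise is fixed before the circuits are drawn. We determine how many circuits are needed when one list must serve for all system states and all $\epsilon$ at once. Suppose the $n$-qubit target has stabilizer 2-Rényi entropy at least $M$, and the circuits are drawn without further knowledge of it. At any fixed relative precision, the optimal number of Clifford circuits is $\Theta(n/(1+M))$. It is therefore constant for every target with extensive nonstabilizerness. One layer of single-qubit gates, shared by all circuits, extends the constant bound to every pure target. More generally, with $\tau\le n$ $T$ gates per circuit, the optimal number is $\Theta(n/(1+\tau))$. The number of shots is independent of $n$. The constants are very large, so these results concern scaling.

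*Introduction*—Direct fidelity estimation [1] and shadow estimation [2] compare a prepared state with a pure target without tomography. Both change the measurement circuit often, which on many platforms costs much more than repeating a circuit. Thrifty shadow estimation [3, 4] and common randomized measurements (CRM) [5] were designed to lower this cost.

Yang, Chen, Li, and Zhu [6] applied CRM to high-precision fidelity estimation (HPFE), in which the infidelity $\epsilon$ must be estimated within $r\epsilon$. They showed that $\mathcal O(1/\epsilon)$ Clifford circuits suffice in general and that a constant number suffices under Pauli noise. Their general bound grows as the preparation improves. Moreover, both guarantees concern a system state that is independent of the sampled circuits. This independence is lost when a device is tuned using the same circuits that later assess it. Can a short, fixed list of simple circuits be trusted for every state?

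Earlier results do not answer this question. A few general bases can identify pure states [7, 8], as can a constant number of Haar-random bases [9] or $\mathcal O(n)$ random diffraction masks [10]. These are not stabilizer measurements, and the last two have exponentially long descriptions. Distinguishing all pure states requires at least $n+1$ stabilizer bases [11]. Tests that compare conditional states [12] give robust certification of Haar-typical targets and of some special families [13–15], but the number of settings in these protocols grows with $n$. For a general target, the standard route to a guarantee for all states is the matrix Chernoff bound, which costs a factor of $n$.

In this paper, we show that this factor is controlled by nonstabilizerness. For targets with stabilizer 2-Rényi entropy (2-SRE) at least $M$, we prove matching upper and lower bounds of order $n/(1+M)$ on the number of Clifford circuits. We then show that one layer of single-qubit gates supplies enough nonstabilizerness for any target. Hence a constant number of ancilla-free, nonadaptive circuits, with $\mathcal O(n^2)$ gates each, perform HPFE for any given pure target under all noise simultaneously.

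*Uniform HPFE*—Let $d=2^n$, let $\sigma=|\phi\rangle\langle\phi|$ be the target, and let $\epsilon=1-\operatorname{Tr}(\rho\sigma)$ be the infidelity of the system state $\rho$. Each circuit is followed by a computational-basis measurement. We call a list $U_1,\dots,U_{N_U}$ *$r$-uniform for $\sigma$* if there are real weights $f_j(\mathbf s)$ such that

$$
Y=\frac1{N_U}\sum_{j,\mathbf s}f_j(\mathbf s)\,U_j^\dagger|\mathbf s\rangle\langle\mathbf s|U_j
\quad\text{satisfies}\quad
(1-r)(\mathbb 1-\sigma)\le Y\le\mathbb 1-\sigma. \tag{1}
$$

The expected weight of an outcome then lies in $[(1-r)\epsilon,\epsilon]$ for every $\rho$, including states chosen after the list is known. Suppose each circuit is used equally often. By Hoeffding's inequality, the empirical mean is within $2r\epsilon$ of $\epsilon$ with probability $1-\delta$ once the total number of shots is of order $\max|f_j|^2\ln(2/\delta)/(r\epsilon)^2$. This is the same dependence on $\epsilon$ as in Ref. [6].

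Equation (1) also implies that $\epsilon$ is at most $2\max|f_j|/(1-r)$ times the mean total variation distance between the outcome distributions of $\rho$ and $\sigma$. Thus the list determines $\sigma$ robustly among all states.

*Conditional tests*—We build $Y$ from conditional tests of the kind used in Refs. [12–15]. Denote by $[v]$ the projector onto the span of a vector $v$, with $[0]=0$. A *test of level $k$* on $m$ qubits is a Clifford unitary $U$ with the last $k$ qubits singled out. Write $Uv=\sum_x|x\rangle\otimes(Uv)_x$, where $x\in\{0,1\}^{m-k}$, and call the vectors $(Uv)_x$ *blocks*. For a test $U$ and a list $\mathcal F$ of tests of level $k$, define

$$
\Omega_U^k(v)=U^\dagger\Big(\sum_x|x\rangle\langle x|\otimes[(Uv)_x]\Big)U,\qquad
\lambda(\mathcal F,v)=\Big\|\operatorname*{avg}_{U\in\mathcal F}\Omega_U^k(v)-[v]\Big\|. \tag{2}
$$

Here avg is the uniform average and $\|\cdot\|$ is the operator norm. Each $\Omega_U^k(v)$ is a projector that fixes $v$.

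**Lemma 1.** *Suppose $\mathcal F$ is a list of tests of level $k$ with $\lambda(\mathcal F,\phi)\le r$, and let $K=2^k$. Then $\mathcal F$ yields an $r$-uniform list of $(K+1)|\mathcal F|$ Clifford circuits with weights bounded by $K+1$. The circuits depend only on $\mathcal F$.*

*Proof.* Choose Clifford unitaries $W_0,\dots,W_K$ that define a complete set of mutually unbiased bases (MUB) on $k$ qubits [16]. The dephased versions of an operator $O$ in these bases sum to $O+\operatorname{Tr}(O)\mathbb 1$. For the circuit $(\mathbb 1\otimes W_b)U$, give the outcome $(x,y)$ the weight

$$
1+\operatorname{Tr}[(U\phi)_x]-(K+1)\langle y|W_b[(U\phi)_x]W_b^\dagger|y\rangle .
$$

Then $Y=\mathbb 1-\operatorname{avg}_U\Omega_U^k(\phi)$, which satisfies Eq. (1). ∎

Evaluating one weight requires $K$ amplitudes of $U\phi$. As in shadow estimation, this can be classically hard for a general target.

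*Circuit cost of Clifford measurements*—The 2-SRE [17] is

$$
M_2(\phi)=-\log_2\Big(\frac1d\sum_P\langle\phi|P|\phi\rangle^4\Big),
$$

where $P$ runs over $\{I,X,Y,Z\}^{\otimes n}$. Our main result is proved in the Supplemental Material (SM).

**Theorem 1.** *There is an absolute constant $c$ with the following property. Suppose $0\le M\le n$ and $0<r,\delta\le1/2$. Then one can efficiently sample a list of*

$$
N_U\le r^{-c}\Big(\frac n{1+M}+\ln\frac1\delta\Big) \tag{3}
$$

*Clifford circuits from a distribution that depends only on $n,M,r,\delta$. For every pure target with $M_2(\phi)\ge M$, with probability at least $1-\delta$, the list is $r$-uniform with weights bounded by $r^{-c}$.*

For example, $|S_{n,k}\rangle=|0\rangle^{\otimes(n-k)}\otimes|T\rangle^{\otimes k}$, with $|T\rangle=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$, has $M_2=k\log_2(4/3)$. The 2-SRE is Clifford invariant. So a constant number of Clifford circuits suffice for $|T\rangle^{\otimes n}$ and for the magic cluster states of Ref. [6]. The same family shows that the dependence on $n$ and $M$ is optimal, as proved in Appendix A.

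**Theorem 2.** *Fix $N_U$ circuits, each composed of Clifford gates and at most $\tau$ $T$ gates. Suppose $k<n$ and $\phi$ is uniformly random in the Clifford orbit of $|S_{n,k}\rangle$. With probability at least $1-N_U(k+\tau+1)/(n-k)$, there is a Pauli operator $P$ such that $P\phi$ is orthogonal to $\phi$ and has the same outcome distribution as $\phi$ in every circuit.*

By averaging, a random Clifford list that succeeds with probability $1/2$ for each target with $M_2\ge M$ has $\Omega(n/(1+M))$ circuits. Indeed, take $k=\lceil M/\log_2(4/3)\rceil$ if this is at most $n/2$; otherwise the bound is trivial. The undetected noise is a single Pauli error. Thus uniform HPFE is more demanding than HPFE for a fixed state, even under Pauli noise.

*Arbitrary targets*—Let $\Gamma$ be a single-qubit Clifford gate that cyclically permutes $X,Y,Z$. A *random layer of size $\tau$* applies $T^b\Gamma^j$ to each of the first $\tau$ qubits, with independent uniform choices of $b\in\{0,1\}$ and $j\in\{0,1,2\}$. The next two results are proved in Appendix B.

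**Proposition 1.** *Suppose $V$ is a random layer of size $\tau$. Then $\mathbb E\,2^{-M_2(V\phi)}\le(11/12)^\tau$ for every pure state $\phi$.*

**Theorem 3.** *Suppose $0\le\tau\le n$ and $0<r,\delta\le1/2$. Draw one random layer $V$ of size $\tau$, and draw the list $(U_j)$ of Theorem 1 with $M=\tau/16$. For every pure target, the list $(U_jV)$ is $r$-uniform, with weights bounded by $r^{-c}$, with probability at least $1-\delta-2^{-\tau/16}$.*

At fixed $r$ and $\delta$, this list has $\mathcal O(n/(1+\tau))$ circuits, which matches Theorem 2 with $k=0$. (For bounded $\tau$, use Theorem 1 with $M=0$.) With $\tau=n$, the number of circuits is independent of the qubit number, the target, the infidelity, and the noise.

*Origin of the improvement*—The proof of Theorem 1 lowers the level of the tests in six steps:

$$
n\ \to\ \Theta(M)\ \to\ \Theta(M^{1/2})\ \to\ \Theta(M^{1/4})\ \to\ \Theta(M^{1/8})\ \to\ \Theta(M^{1/16})\ \to\ \mathcal O(\log(1/r)).
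$$

The first step costs a factor of order $n/M$. Each later step costs a factor that depends only on $r$.

Nonstabilizerness enters because it makes the blocks of a scrambled target nearly Gaussian. This phenomenon is known [18–20], and we derive the version we need from the stabilizer moment formula [21]. The square-root steps adapt the polynomial extrapolation of Bourgain and Tzafriri [22] to random subgroups of the Pauli group. The last step uses Gaussian interpolation in the spirit of Ref. [23]. It shows that the two-basis test of Ref. [14] needs only constantly many unmeasured qubits, rather than logarithmically many.

Each step fails on a few blocks, where an error could hide. We remove these failures by combining the potential method for linear hashing [24] with the uncertainty relation for MUB. Related combinations appear in Ref. [25].

*Summary*—We determined the circuit cost of uniform HPFE, up to a factor depending on the relative precision, for circuits drawn without knowledge of the target beyond its nonstabilizerness. Extensive nonstabilizerness makes the cost constant, whether it comes from the target or from one layer of gates. The constants in our proof are far too large to improve on the $\mathcal O(n)$ construction at experimental sizes. It remains open whether target-adapted Clifford circuits alone achieve a constant cost for every state, and how short a list can serve all targets simultaneously.

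## Appendix A: Proof of Theorem 2

Identify Pauli operators modulo phases with vectors in $\mathbb F_2^{2n}$, and let $\perp$ denote the symplectic complement. A $T$ gate on qubit $i$ conjugates $P$ into a combination of $P$ and $PZ_i$. Hence all observables measured by circuit $j$ are combinations of Pauli operators from a subspace $E_j$ of dimension at most $n+\tau$.

The target has a uniformly random stabilizer subspace $S$ of dimension $n-k$. Each nonzero vector lies in $S^\perp$ with probability at most $2^{k-n}$. Therefore $\mathbb E|E_j\cap S^\perp|\le1+2^{k+\tau}$, and Jensen's inequality gives $\mathbb E\dim(E_j\cap S^\perp)\le k+\tau+1$.

Let $E$ be the span of these intersections. By Markov's inequality, $\dim E<n-k$ with the stated probability. In that case $S\not\subseteq E$, so there is $P\in E^\perp\setminus S^\perp$. It anticommutes with a stabilizer, so $P\phi$ is orthogonal to $\phi$. Operators in $E_j\setminus S^\perp$ have expectation zero in both states. Operators in $E_j\cap S^\perp$ commute with $P$ and have equal expectations. ∎

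## Appendix B: Proofs of Proposition 1 and Theorem 3

We prove Proposition 1 by induction on $\tau$, for all qubit numbers and states. The case $\tau=0$ is the inequality $M_2\ge0$.

After applying $\Gamma^j$ to the first qubit, write the state as $\sqrt p\,|0\rangle|\alpha\rangle+\sqrt q\,|1\rangle|\beta\rangle$, with unit vectors $\alpha,\beta$. Let $V'$ be the rest of the layer, and put $\alpha'=V'\alpha$ and $\beta'=V'\beta$. For a Pauli operator $P$ on the other qubits, let

$$
a_P=\langle\alpha'|P|\alpha'\rangle,\qquad b_P=\langle\beta'|P|\beta'\rangle,\qquad c_P=\langle\alpha'|P|\beta'\rangle .
$$

The expectations of $I\otimes P$ and $Z\otimes P$ are $pa_P\pm qb_P$. Those of $X\otimes P$ and $Y\otimes P$ are the real and imaginary parts of $2\sqrt{pq}\,c_P$. The $T$ gate multiplies $c_P$ by $e^{i\pi/4}$. Since $\cos^4\theta+\sin^4\theta=(3+\cos4\theta)/4$, averaging over its presence gives

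$$
\mathbb E_b\,2^{-M_2(V\phi)}=\frac1{2^{n-1}}\sum_P\big(p^4a_P^4+q^4b_P^4+6p^2q^2a_P^2b_P^2+6p^2q^2|c_P|^4\big).
$$

The function $|c_P|^2$ is the symplectic Fourier transform of $a_Pb_P$ (cf. Ref. [4]). Hence

$$
\sum_P|c_P|^4=\sum_Pa_P^2b_P^2\le\tfrac12\sum_P(a_P^4+b_P^4).
$$

By the induction hypothesis, the average over $V'$ is at most $(11/12)^{\tau-1}$ times

$$
p^4+q^4+12p^2q^2=1-4pq+14p^2q^2\le1-pq/2 .
$$

Finally, $4pq$ equals one minus the square of a uniformly chosen component of the Bloch vector of the first qubit. Thus $\mathbb E_j\,pq\ge1/6$, which completes the induction.

Since $11/12<2^{-1/8}$, Markov's inequality gives $M_2(V\phi)\ge\tau/16$ except with probability $2^{-\tau/16}$. Theorem 3 follows by applying Theorem 1 to $V\phi$ and conjugating Eq. (1) by $V$. ∎

---

# Supplemental Material

This SM proves Theorem 1. Throughout, $M_2(\phi)\ge M$, logarithms are binary, and $C$ denotes a sufficiently large absolute constant whose value may change. We write $\|\cdot\|_p$ for the Schatten norm and $|\cdot|$ for the Euclidean norm. Scalars in operator inequalities multiply the identity.

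## S1. Blocks of a scrambled target

In this section, we compare the blocks of $U\phi$ with Gaussian vectors. For $m<n$, define

$$
v_m=e^{i\theta}\,2^{n/2}\,(\langle0^{n-m}|\otimes\mathbb 1)U|\phi\rangle\in\mathbb C^{2^m},
$$

where the Clifford unitary $U$ and the phase $\theta$ are uniformly random. If $W$ is an independent $m$-qubit Clifford unitary, then $Wv_m$ has the law of $v_m$, and each $k$-qubit block of $Wv_m$ has the law of $v_k$.

We use the following moment formula [21, Theorem 5.3]. Let $\Sigma_t$ be the set of $t$-dimensional subspaces $\Lambda\subset\mathbb F_2^t\oplus\mathbb F_2^t$ that contain the all-ones vector and in which $x$ and $y$ have equal Hamming weights modulo 4 for all $(x,y)\in\Lambda$. Put $R_q(\Lambda)=\big(\sum_{(x,y)\in\Lambda}|x\rangle\langle y|\big)^{\otimes q}$. A uniformly random $q$-qubit stabilizer state satisfies

$$
\mathbb E(|S\rangle\langle S|)^{\otimes t}=\frac{\sum_{\Lambda\in\Sigma_t}R_q(\Lambda)}{2^q\prod_{j=0}^{t-2}(2^q+2^j)},\qquad
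|\Sigma_t|=\prod_{j=0}^{t-2}(2^j+1)\le2^{t(t-1)/2}. \tag{S1}
$$

The operators $R_q(\Lambda)$ include the $t!$ permutations of the copies. The next lemma is a weak form of a theorem of Bittel and Leone [20]. We include a short proof.

**Lemma S1.** *If $\Lambda$ is not a permutation, then $|\langle\phi^{\otimes t}|R_n(\Lambda)|\phi^{\otimes t}\rangle|\le2^{-M/2}$.*

*Proof.* The weight condition makes $\Lambda$ a self-dual binary code. After reordering its $2t$ coordinates, it has the form $\{(u,Ou)\}$ with $O^{\mathsf T}O=\mathbb 1$. The quantity in question is therefore

$$
\langle\beta_1\otimes\cdots\otimes\beta_t|\hat O|\alpha_1\otimes\cdots\otimes\alpha_t\rangle,\qquad
\hat O=\Big(\sum_u|Ou\rangle\langle u|\Big)^{\otimes n},
$$

where each $\alpha_i$ and $\beta_j$ is $\phi$ or its complex conjugate.

Every row of $O$ has odd weight. If all rows had weight one, $\Lambda$ would be spanned by disjoint vectors of weight two. The weight condition would then make it a permutation. So some row $j$ has weight $w\ge3$.

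Since $O^{-1}=O^{\mathsf T}$, a Pauli operator on copy $j$ satisfies $\hat O^\dagger P_j\hat O=\pm\bigotimes_{i:O_{ji}=1}P_i$. The squared overlap is at most the fidelity of $\beta_j$ with the $j$th marginal of $\hat O|\alpha_1\otimes\cdots\otimes\alpha_t\rangle$. This fidelity is at most $d^{-1}\sum_P|\langle\phi|P|\phi\rangle|^{w+1}\le2^{-M}$. ∎

**Lemma S2.** *For $m<n$, there is a random vector $w\in\mathbb C^{2^m}$, whose law is invariant under global phases, with the following properties.*

1. *$\mathbb EF(v_m)\le2\,\mathbb EF(w)$ for every nonnegative function $F$.*
2. *The mean of any monomial of degree $t$ in $w$ and degree $t$ in $\bar w$ differs from its value for a standard complex Gaussian vector by at most $2^{t^2-M/2}$.*
3. *$\mathbb E|w(y)|^{2t}\le2^{t^2}$ for every coordinate $y$.*

*Proof.* Let $S$ be a random stabilizer state on $n+m$ qubits, and set $w(y)=e^{i\theta}2^{(n+m)/2}\langle S|\phi\otimes y\rangle$. The marginal on the last $m$ qubits is maximally mixed except with probability at most $(4^m-1)/(2^{n+m}+1)\le1/2$. The Clifford group on the first $n$ qubits is transitive on stabilizer states with this marginal. Conditioned on this event, $w$ therefore has the law of $v_m$, which proves the first claim.

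By Eq. (S1), the mean of a monomial is

$$
\prod_{j=0}^{t-2}(1+2^{j-n-m})^{-1}\sum_\Lambda\langle\phi^{\otimes t}|R_n(\Lambda)|\phi^{\otimes t}\rangle\,\langle\mathbf y'|R_m(\Lambda)|\mathbf y\rangle .
$$

The prefactor lies in $[1-2^{t-1-n},1]$, and each last factor is 0 or 1. The permutations give the Gaussian moment by Wick's formula. The other two claims follow from Lemma S1 and the bound on $|\Sigma_t|$. ∎

**Lemma S3.** *Suppose $m\le M/8$. Except with probability $C2^{-m}$, the vector $v=v_m$ satisfies $|v|^2\ge2^{m-1}$ and $|\langle v|P|v\rangle|\le2^{-m/8}|v|^2$ for all $P\ne\mathbb 1$.*

*Proof.* By Clifford invariance, $Z_P=2^{-m}(\langle v|P|v\rangle-\operatorname{Tr}P)$ has the law of $2^{-m}\sum_y\pm(|v(y)|^2-1)$ for fixed signs. Its eighth moment for a Gaussian vector is at most $C2^{-4m}$. Lemma S2 gives

$$
\mathbb EZ_P^8\le C2^{-4m}+C2^{-M/2}\le C2^{-4m}.
$$

Hence $\Pr(|Z_P|>2^{-m/8-1})\le C2^{-3m}$. A union bound over all $4^m$ Pauli operators, including the identity, completes the proof. ∎

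## S2. From $m$ qubits to $\mathcal O(\sqrt m)$ qubits

In this section, we show that a few random tests of level $\mathcal O(\sqrt m)$ suffice for $v_m$.

**Lemma S4.** *Suppose $CN\le m\le M/8$ and $k=\lceil900\sqrt m\rceil$. Let $\mathcal F$ consist of $N$ independent uniformly random tests of level $k$ on $m$ qubits, independent of $v_m$. Then*

$$
\Pr[\lambda(\mathcal F,v_m)>3/N]\le2^{-\sqrt m}.
$$

*Proof.* Let $L_i\subset\mathbb F_2^{2m}$ consist of the Pauli operators diagonalized by the $i$th unitary $U_i$. Let $G_i\subset L_i$ consist of those mapped to operators that act trivially on the last $k$ qubits. Given the $L_i$, the $G_i$ are independent uniform subspaces of codimension $k$. With $\psi=v_m/|v_m|$, the range of $\Omega_i=\Omega^k_{U_i}(\psi)$ is spanned by the vectors $P\psi$ with $P\in G_i$.

Choose an even $t$ with $\sqrt m\le t\le2\sqrt m$. By Lemma S2 and Markov's inequality, all entries of all $U_iv_m$ have squared modulus at most $2^{5t}$, except with probability $2N2^{m-4t^2}\le2^{-m}$. Fix $v_m$ and the $L_i$ so that this bound and the conclusion of Lemma S3 hold.

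Let $\mathcal I$ consist of the identity and the Pauli operators that belong to exactly one $L_i$. Then $|\mathcal I|\le2^{2m}$. Write the Gram matrix of $(P\psi)_{P\in\mathcal I}$ as $\mathbb 1+E$. All entries of $E$ have modulus at most $2^{-m/8}$. Moreover,

$$
\|\mathbb 1+E\|\le\sum_i\Big\|\sum_{P\in L_i}P[\psi]P\Big\|=\sum_i2^m\max_y|(U_i\psi)(y)|^2\le2N2^{5t},
$$

so $\|E\|\le2^{6t}$.

For $\mathbf P=(P_1,\dots,P_t)\in\mathcal I^t$, put $\operatorname{rk}\mathbf P=\sum_i\dim\operatorname{span}(\{P_1,\dots,P_t\}\cap L_i)$. Consider the polynomial

$$
q(z)=\sum_{\mathbf P}z^{\operatorname{rk}\mathbf P}E_{P_1P_2}E_{P_2P_3}\cdots E_{P_tP_1}=\sum_{j=0}^tc_jz^j .
$$

In each $L_i$, take the common kernel of $l$ independent uniform linear functionals. Let $E_l$ be the principal submatrix indexed by the elements of $\mathcal I$ in these kernels. A tuple survives with probability $2^{-l\operatorname{rk}\mathbf P}$, so

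$$
q(2^{-l})=\mathbb E\operatorname{Tr}E_l^t\in[0,2^{8t^2}]\qquad(l\ge0).
$$

The nodes $1,1/2,\dots,2^{-t}$ are at least $2^{-t}$ apart. Lagrange interpolation gives

$$
\sum_j|c_j|\le(t+1)2^{t+t^2}2^{8t^2}\le2^{10t^2}.
$$

The low coefficients are much smaller. In a tuple of rank $j$, exactly $j$ positions increase the rank, and every other position has at most $2^j$ possible values. So there are at most $2^t|\mathcal I|^j2^{jt}$ such tuples, each contributing at most $2^{-mt/8}$. Splitting the sum at $j=t/32$, and using $k\ge450t$ and $m\ge80t$, we obtain

$$
q(2^{-k})\le2^{2t^2-mt/16}+2^{10t^2-kt/32}\le2\cdot2^{-3t^2}.
$$

With probability at least $1/2$, the $k$ functionals are linearly independent on every $L_i$. Conditioned on this, their kernels have the law of the $G_i$. By Markov's inequality, the restriction of $E$ to $\mathcal I\cap\bigcup_iG_i$ has norm at most $1/2$, except with probability $2^{t+2-3t^2}\le2^{-m}$.

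Without any conditioning, $G_i\cap L_{i'}$ is trivial for all $i\ne i'$, except with probability $N^22^{-k}$. Outside all these exceptional events, the Gram matrix of the vectors $P\psi$ with $P\in\bigcup_iG_i$ has spectrum in $[1/2,3/2]$. Hence $\Omega_i\le2\sum_{P\in G_i}P[\psi]P$. With $Q=\mathbb 1-[\psi]$,

$$
\sum_i(\Omega_i-[\psi])=\sum_iQ\Omega_iQ\le2\,Q\Big(\sum_{P\in\bigcup_iG_i}P[\psi]P\Big)Q\le3 .
$$

The total exceptional probability is at most $C2^{-m}+N^22^{-k}\le2^{-\sqrt m}$. ∎

## S3. Composition of tests

In this section, we compose an outer test with an inner list that works on most of its blocks.

Fix positive integers $N,\ell$, put $\alpha=2\lceil\log(\ell N)\rceil$, and suppose $k+\alpha<m$. Divide the $m$ qubits into registers of sizes $m-k-\alpha$, $\alpha$, and $k$. Let $V_1,\dots,V_N$ be Clifford unitaries on the middle register that define MUB. For a list $\mathcal F$ of level-$k_0$ tests on $k$ qubits and an $m$-qubit Clifford unitary $U$, define the list of level-$k_0$ tests

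$$
\mathcal F\circ U=\big((\mathbb 1\otimes W)V_jU:\ W\in\mathcal F,\ 1\le j\le N\big).
$$

**Lemma S5.** *Fix $v\in\mathbb C^{2^m}$, a list $\mathcal F$, and $\kappa>0$. Let $U$ be uniformly random, and put $\delta'=\Pr[\lambda(\mathcal F,(Uv)_0)>\kappa]$. There is a set $O$ of outcomes of the first register, depending on $U$, such that*

$$
\operatorname*{avg}_{U'\in\mathcal F\circ U}\Omega^{k_0}_{U'}(v)\le\operatorname*{avg}_j\Omega^k_{V_jU}(v)+\kappa+\frac2N+\Theta,\qquad
\Theta=U^\dagger\Big(\sum_{u\in O}|u\rangle\langle u|\otimes\mathbb 1\Big)U. \tag{S2}
$$

*The density of $O$ is at most $N2^{-\ell}$, except with probability $2N3^\alpha\delta'$.*

*Proof.* Call an outcome $(u,z)$ of the first two registers *bad for $j$* if $\lambda(\mathcal F,(V_jUv)_{u,z})>\kappa$. Let $\Pi_j$ be the projector onto these outcomes, conjugated back by $V_jU$. Comparing block by block gives

$$
\operatorname*{avg}_W\Omega^{k_0}_{(\mathbb 1\otimes W)V_jU}(v)\le\Omega^k_{V_jU}(v)+\kappa+\Pi_j .
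$$

Let $O$ be the set of $u$ for which, for some $j$, more than $\ell$ outcomes $(u,z)$ are bad. In a sector $u\notin O$, the operator $\sum_j\Pi_j$ acts on the middle register as a sum of at most $N\ell$ rank-one projectors. Their vectors have pairwise overlaps at most $2^{-\alpha/2}$. Its norm is thus at most $1+N\ell2^{-\alpha/2}\le2$. Therefore $\operatorname{avg}_j\Pi_j\le2/N+\Theta$, which proves Eq. (S2).

To bound the density, fix $j$. Multiplying $V_jU$ by an independent uniform invertible linear map on the first $m-k$ bits does not change its law. We may therefore first draw a bad set $B\subset\mathbb F_2^{m-k}$ of expected density $\delta'$. The sectors are then the cosets of an independent uniform subspace of dimension $\alpha$.

Following Ref. [24], draw independent uniform vectors $h_1,\dots,h_\alpha$ and set

$$
F_0=1+1_B,\qquad F_l(x)=F_{l-1}(x)F_{l-1}(x+h_l),\qquad \mu_l=\min\{1,\operatorname{avg}F_l-1\}.
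$$

Since $\mathbb E_{h_l}\operatorname{avg}F_l=(\operatorname{avg}F_{l-1})^2$, we have $\mathbb E\mu_l\le3\,\mathbb E\mu_{l-1}$. Hence $\Pr(\operatorname{avg}F_\alpha\ge2)\le3^\alpha\delta'$.

The $h_l$ are linearly independent with probability at least $1/2$. Conditioned on this, their span is uniform, and $F_\alpha(x)=2^{b}$, where $b$ counts the bad points in the coset of $x$. If $\operatorname{avg}F_\alpha<2$, at most a fraction $2^{-\ell}$ of the cosets have $b>\ell$. A union bound over $j$ completes the proof. ∎

## S4. Two unbiased tests for a Gaussian vector

In this section, we analyze two tests of constant level. Let $K=2^k\ge64$, $m\ge K^2$, and $D=2^{m-k}$. Let $p$ be the largest even integer not exceeding $6(m-k)/k$. These choices give

$$
\sqrt m\le p\le m,\qquad D^{-1/p}\le K^{-1/6},\qquad(2DK)^{1/p}\le4K^{1/6},\qquad D\ge m^4K^6. \tag{S3}
$$

For a random matrix, write $\|X\|_{(p)}=(\mathbb E\|X\|_p^p)^{1/p}$.

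Fix a smooth function $\theta:\mathbb R\to[0,1]$ that is supported in $[1/2,2]$ and equals one on $[2/3,3/2]$. For $z\in\mathbb C^K$, put

$$
a(z)=\theta(|z|^2)[z]+\big(1-\theta(|z|^2)\big)\mathbb 1,\qquad u(z)=\theta(|z|^2)\,z/|z|^2 .
$$

Then $0\le a\le\mathbb 1$ and $a(z)[z]=[z]$. Both functions, and their first two derivatives in unit directions, are bounded by $C$. Call $z$ *regular* if $|z|^2\in[3/4,5/4]$.

Let $H$ be the $D\times D$ Walsh–Hadamard matrix, with entries $\pm D^{-1/2}$. For $g,h\in\mathbb C^D\otimes\mathbb C^K$, define block matrices by

$$
A_{xy}=H_{xy}\,a(g_x)a(h_y),\qquad B^0_{xy}=u(g_x)u(h_y)^\dagger/D .
$$

The matrix $B^0$ has rank at most one.

**Proposition S1.** *Suppose $g$ has independent centered complex Gaussian entries of variance $1/K$, and $h=(H\otimes\mathbb 1)g$. Then $\|A-B^0\|_{(p)}\le CK^{-1/12}$.*

We first need a block version of the random restriction bound of Ref. [22].

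**Lemma S6.** *Let $W$ be a $DK\times DK$ unitary whose rows and columns are partitioned into cells of size at most $K$. Suppose each cell-to-cell block has norm at most $D^{-1/2}$. Keep each row cell and each column cell independently with probability $16/K$. The resulting submatrix $W'$ satisfies $\|W'\|_{(p)}\le CK^{-1/12}$.*

*Proof.* For a general retention probability $z$, expand $q(z)=\mathbb E\|W'\|_p^p$ over closed walks of length $p$ on the cells. This gives $q(z)=\sum_{j\le p}c_jz^j$, where $c_j$ collects the walks with $j$ distinct cells. Counting these walks gives $|c_j|\le(2DK)^jp^pKD^{-p/2}$.

Also, $0\le q\le DK$ on $[0,1]$. Lagrange interpolation at $0,1/p,\dots,1$ gives $\sum_j|c_j|\le DK(4p)^p/p!\le DK(4e)^p$. Splitting at $j=p/4$ yields

$$
q(z)\le(p+1)Kp^p(2K/D)^{p/4}+DK(4e)^pz^{p/4}.
$$

Set $z=16/K$ and apply Eq. (S3). ∎

*Proof of Proposition S1.* We interpolate with $h=s(H\otimes\mathbb 1)g+\sqrt{1-s^2}\,g'$, where $g'$ is an independent copy of $g$ and $0\le s\le1$. For each $s$, the vector $h$ has the law of $g$.

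Let $\beta$ be the fraction of irregular $g_x$ plus the fraction of irregular $h_y$, and let

$$
\xi=\big\|\operatorname*{avg}_xa(g_x)\big\|+\big\|\operatorname*{avg}_ya(h_y)\big\|.
$$

By Chebyshev's inequality, a block is irregular with probability at most $16/K$. Unitary invariance then gives $\mathbb Ea(g_x)\le17/K$. Applying Hoeffding's inequality to the fractions and to each matrix entry, we obtain

$$
(\mathbb E\beta^p)^{1/p}+(\mathbb E\xi^p)^{1/p}\le C/K+CK^2\sqrt{p/D}\le C/K. \tag{S4}
$$

*Step 1: the independent case.* Suppose $s=0$. We can write $a(z)$ as $[z]+1_{z\text{ irregular}}\mathbb 1$ times a commuting contraction. So $\|A\|_p$ is at most a sum of four terms $\|\Pi(H\otimes\mathbb 1)\Pi'\|_p$. Here $\Pi$ is either $\bigoplus_x[g_x]$ or the projector onto the irregular blocks, and $\Pi'$ is defined likewise from $h$.

For the projector onto irregular blocks, use whole blocks as cells in Lemma S6. Raising the retention probability to $16/K$ can only increase the norm.

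For $\bigoplus_x[g_x]$, realize $[g_x]$ by choosing a uniform vector from a Haar-random basis. Condition on the bases and use their vectors as cells. Retain cells with probability $16/K$, and then keep one uniform survivor in each block that has a survivor. This produces $\bigoplus_x\chi_x[g_x]$, where the $\chi_x$ are i.i.d. Bernoulli variables of mean at least $1/2$, independent of the $[g_x]$. Jensen's inequality removes the $\chi_x$ at the cost of a factor of two.

Lemma S6 thus gives $\|A\|_{(p)}\le CK^{-1/12}$ at $s=0$.

*Step 2: a low-rank correction.* Let $\nu$ index the $2K$ real coordinates of $\mathbb C^K$, and define

$$
b(z,z')=\operatorname*{avg}_\nu\partial_\nu a(z)\,\partial_\nu a(z'),\qquad B_{xy}=b(g_x,h_y)/D .
$$

Then $\|B\|\le C$ and $\operatorname{rank}B\le2K^2$. At a regular point, the derivative of $a$ in direction $e$ is

$$
\frac{(\mathbb 1-[z])ez^\dagger+ze^\dagger(\mathbb 1-[z])}{|z|^2}.
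$$

Summing over $e=e_j$ and $e=ie_j$ cancels the terms with two factors $e$ or two factors $e^\dagger$. For regular $z,z'$, we get

$$
b(z,z')=\frac{(z^\dagger z')(\mathbb 1-[z])(\mathbb 1-[z'])+\big(K-2+\operatorname{Tr}([z][z'])\big)zz'^\dagger}{K|z|^2|z'|^2}.
$$

This is within $C/K$ of $u(z)u(z')^\dagger$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, so $\|B-B^0\|\le C/K+C\sqrt\beta$. Equations (S3) and (S4) give

$$
\|B-B^0\|_{(p)}\le CK^{-1/3}. \tag{S5}
$$

*Step 3: interpolation.* Put

$$
X=\begin{pmatrix}0&A-sB\\(A-sB)^\dagger&0\end{pmatrix},\qquad
\Phi(s)=\mathbb E\operatorname{Tr}X^p,\qquad
\mathcal D=\operatorname*{avg}_\nu\sum_{x,y}H_{xy}\,\partial_{x\nu}\partial'_{y\nu},
$$

where $\partial$ differentiates in $g$ and $\partial'$ in $h$. The covariance of $g_{x\nu}$ and $h_{y\nu}$ is $sH_{xy}/(2K)$. Gaussian integration by parts gives

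$$
\frac{\Phi'(s)}p=\mathbb E\operatorname{Tr}\big[X^{p-1}(\partial_sX+\mathcal DX)\big]+\sum_{j=0}^{p-2}\mathbb EI_j,
$$

where $\partial_s$ acts only on the explicit factor $s$, and

$$
I_j=\operatorname*{avg}_\nu\sum_{x,y}H_{xy}\operatorname{Tr}\big[(\partial_{x\nu}X)X^j(\partial'_{y\nu}X)X^{p-2-j}\big].
$$

The correction was chosen so that $\mathcal DA=B$. Hence $\|\partial_sX+\mathcal DX\|=s\|\mathcal DB\|\le CD^{-1/2}$. Since $\|X\|\le C$, the first trace has modulus at most $CD^{-1/2}\operatorname{Tr}X^{p-2}$.

Let $P_x$ project onto block $x$ of the first summand of the space on which $X$ acts, and let $P'_y$ project onto block $y$ of the second. Then

$$
\partial_{x\nu}X=P_xE_\nu+E_\nu^\dagger P_x,\qquad\partial'_{y\nu}X=E'_\nu P'_y+P'_yE_\nu'^\dagger .
$$

The operators $E_\nu$ and $E'_\nu$ map the second summand to the first. Their blocks are $H_{xy}\partial_\nu a(g_x)a(h_y)$ and $H_{xy}a(g_x)\partial_\nu a(h_y)$, respectively, up to terms of norm at most $C/D$. In particular, both have norm at most $C$.

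For any operators $R,R'$, the Cauchy–Schwarz inequality gives

$$
\Big|\sum_{x,y}H_{xy}\operatorname{Tr}(P_xRP'_yR')\Big|\le D^{-1/2}\|R\|_2\|R'\|_2 .
$$

Therefore $|I_j|\le CD^{-1/2}\|X^j\|_2\|X^{p-2-j}\|_2$.

Since $a$ has rank one at regular points, $\operatorname{rank}X\le\zeta D$ with $\zeta=4+2K\beta$. For $j\ge1$, it follows that

$$
\|X^j\|_2\le(\zeta D)^{\max\{1/2-j/p,\,0\}}\|X\|_p^j .
$$

Thus $|I_j|$ and $|I_{p-2-j}|$ are at most $C\zeta D^{-j/p}\|X\|_p^{p-2}$ for $1\le j\le p/2-2$. The middle term obeys the bound for $j=p/2-2$. Summing the geometric series gives

$$
\sum_{j=1}^{p-3}|I_j|\le C\zeta K^{-1/6}\|X\|_p^{p-2}.
$$

The remaining terms are $I_0=\operatorname{Tr}(ZX^{p-2})$ and $I_{p-2}=\operatorname{Tr}(Z^\dagger X^{p-2})$, where

$$
Z=\operatorname*{avg}_\nu\big[(H\odot E_\nu)E_\nu'^\dagger+E_\nu^\dagger(H\odot E'_\nu)\big],\qquad H\odot E=\sum_{x,y}H_{xy}P_xEP'_y .
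$$

Up to an operator of norm $CD^{-1/2}$, the matrix $H\odot E_\nu$ is the product of the block column $(\partial_\nu a(g_x)/\sqrt D)_x$ and the block row $(a(h_y)/\sqrt D)_y$. These have norms at most $C$ and $\sqrt\xi$. The same argument applies to $H\odot E'_\nu$, so $\|Z\|\le C(\sqrt\xi+D^{-1/2})$.

By Eq. (S3), $\operatorname{Tr}X^{p-2}\le16K^{1/3}\|X\|_p^{p-2}$. Collecting the estimates and using Hölder's inequality with Eq. (S4), we find

$$
\frac{|\Phi'|}p\le C\,\mathbb E\Big[\big(\zeta K^{-1/6}+K^{1/3}(\sqrt\xi+D^{-1/2})\big)\|X\|_p^{p-2}\Big]\le CK^{-1/6}\Phi^{1-2/p}.
$$

Hence $\Phi(1)^{2/p}\le\Phi(0)^{2/p}+CK^{-1/6}\le CK^{-1/6}$ by Step 1. Together with Eq. (S5), this proves the proposition. ∎

## S5. Tests of constant level

In this section, we transfer Proposition S1 to $v_m$. The parameters $K,D,p$ are those of Sec. S4.

**Lemma S7.** *Suppose $K=2^k\ge(CN)^{12}$, $m\ge K^2$, and $8m^{10}\le M$. Let $\mathcal F$ consist of $N$ tests of level $k$ that measure the first $m-k$ qubits in mutually unbiased stabilizer bases. Then*

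$$
\Pr[\lambda(\mathcal F,v_m)>2/N]\le2N^22^{-\sqrt m}.
$$

*Proof.* We show that $\|\Omega_i\Omega_j-[v_m]\|\le1/N$ for each pair $i\ne j$, except with probability $4\cdot2^{-p}$. When this holds for all pairs, the block Gram matrix of the projectors $\Omega_i-[v_m]$ has norm at most two, and so does their sum. By Clifford invariance, we may assume that the two bases are the $Z$ and $X$ bases.

Convolve $a$ and $u$, in each real coordinate, with the probability density proportional to $(\sin(K^{3/2}t/4)/t)^4$. This density has second moment at most $CK^{-3}$, and its Fourier transform is supported in $[-K^{3/2},K^{3/2}]$. The resulting functions $\tilde a,\tilde u$ are uniformly within $C/K$ of $a,u$.

For a vector $v$, define $\tilde A,\tilde B^0$ from $\tilde a,\tilde u$ with $g=v/\sqrt K$ and $h=(H\otimes\mathbb 1)g$. They are within $C/K$ of $A,B^0$ in operator norm. Put $F(v)=\|\tilde A-\tilde B^0\|_p^p$. For a standard complex Gaussian vector $G$, Proposition S1 and Eq. (S3) give

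$$
\mathbb EF(G)\le(C_0K^{-1/12})^p
$$

with an absolute constant $C_0\ge1$.

The entries of $a-\mathbb 1$ and $u$ are bounded by two and supported in $[-2,2]^{2K}$. So each entry of $\tilde a$ and $\tilde u$ is the Fourier transform of a measure with total variation at most $2^{K^2}$, supported in the ball of radius $2K^2$. Expanding the trace into $2^{mp}$ products of $p$ matrix entries, we obtain

$$
F(v)=\int e^{i\operatorname{Re}\langle\omega,v\rangle}\,d\mu(\omega),
$$

where $\mu$ has total variation at most $2^{4m^2}$ and is supported on $|\omega|\le4m^2$.

Fix such an $\omega$, put $t=m^5$, and let $w$ be the vector in Lemma S2. The $\ell_1$ norm of $\omega$ is at most $2^m$. So the moments of $\operatorname{Re}\langle\omega,w\rangle$ and $\operatorname{Re}\langle\omega,G\rangle$ through order $2t$ differ by at most

$$
2^{2mt+t^2-M/2}\le2^{-t^2}.
$$

Moreover,

$$
\frac{\mathbb E(\operatorname{Re}\langle\omega,G\rangle)^{2t}}{(2t)!}=\frac{(|\omega|^2/4)^t}{t!}\le2^{-t}.
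$$

By Taylor's formula, the two characteristic functions differ by at most $3\cdot2^{-t}$. Therefore $|\mathbb EF(w)-\mathbb EF(G)|\le3\cdot2^{4m^2-m^5}\le K^{-p}$, and Lemma S2 gives $\mathbb EF(v_m)\le4(C_0K^{-1/12})^p$.

By Markov's inequality, $A$ is within $CK^{-1/12}$ of a matrix of rank at most one, except with probability $4\cdot2^{-p}$. Since $a(z)[z]=[z]$,

$$
\Omega_Z\Omega_X(H\otimes\mathbb 1)=\Big(\bigoplus_x[g_x]\Big)A\Big(\bigoplus_y[h_y]\Big).
$$

The second singular value of $\Omega_Z\Omega_X$ is thus at most $CK^{-1/12}\le1/N$. Both projectors fix $v_m$, so this singular value equals $\|\Omega_Z\Omega_X-[v_m]\|$. ∎

## S6. Proof of Theorem 1

In this section, we assemble the list. We use the matrix Chernoff bound [26] in the following form. If $0\le Z_i\le\mathbb 1$ are independent $d'\times d'$ matrices with $\|\mathbb EZ_i\|\le\mu$, then

$$
\Pr\Big[\big\|\operatorname*{avg}_{i\le J}Z_i\big\|\ge1/N\Big]\le d'\,(e\mu N)^{J/N}. \tag{S6}
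$$

**Lemma S8.** *Let $U$ be a uniformly random $n$-qubit test of level $k$, and put $P_x=U^\dagger(|x\rangle\langle x|\otimes\mathbb 1)U$.*

1. *If $O$ is a random set of outcomes with expected density at most $\beta$, possibly depending on $U$, then $\|\mathbb E\sum_{x\in O}P_x\|\le\sqrt{2\beta}$.*
2. *$\|\mathbb E\,\Omega_U^k(\phi)-\sigma\|\le5\cdot2^{-k/2}$.*

*Proof.* Put $K=2^k$. The Clifford group is a 2-design. So for a unit vector $\chi$, the variable $p_x(\chi)=(d/K)\langle\chi|P_x|\chi\rangle$ has mean one and variance at most $1/K$. The first claim follows from the Cauchy–Schwarz inequality.

For the second, let $\chi\perp\phi$. The set of $x$ with $p_x(\phi)<1/2$ has expected density at most $4/K$, so it contributes at most $\sqrt{8/K}$ to $\mathbb E\langle\chi|\Omega_U^k(\phi)|\chi\rangle$. By the 2-design property, $\mathbb E|\langle\phi|P_x|\chi\rangle|^2\le K/d^2$. The other outcomes therefore contribute at most $(2d/K)\sum_x\mathbb E|\langle\phi|P_x|\chi\rangle|^2\le2/K$. ∎

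*Proof of Theorem 1.* Let $N=\lceil27/r\rceil$, and let $K=2^{k_0}$ be the smallest power of two allowed in Lemma S7. By Lemma 1, it suffices to construct $N^C(n/(1+M)+\ln(1/\delta))$ tests of level at most $k_0$ with $\lambda\le27/N$. If $n\le k_0$, one test of level $n$ suffices, so assume $n>k_0$. Set $M_*=N^{C_*}$, where $C_*$ is a sufficiently large absolute constant.

*Small $M$.* Suppose $M<M_*$. Take $J=\lceil N(n+\ln(1/\delta))\rceil$ independent uniform tests of level $k_0$. We may assume $5e^2N\le\sqrt K$. Lemma S8 and Eq. (S6) then give $\lambda\le1/N$ with probability at least $1-\delta$. Since $n\le(1+M_*)n/(1+M)$, the list has the required length.

*Inner lists.* Now suppose $M\ge M_*$. Define

$$
m_0=\lfloor M/8\rfloor,\qquad m_{l+1}=\lceil900\sqrt{m_l}\,\rceil\quad(0\le l\le3),\qquad\ell=2m_0,\qquad\alpha=2\lceil\log(\ell N)\rceil .
$$

Then $m_0^{1/16}\le m_4\le CM^{1/16}$ and $3^\alpha\le(MN)^4$. For large $C_*$, Lemma S7 applies with $m=m_4$, and Lemma S4 applies with $m=m_0,\dots,m_3$. In addition, $m_{l+1}+\alpha<m_l$, $m_0+\alpha<n$, and $N<2^{m_0}$.

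Let $\mathcal F_4$ be the list in Lemma S7. For $l=3,2,1,0$, let $\mathcal F_l$ be the concatenation of the lists $\mathcal F_{l+1}\circ U_i$, where $U_1,\dots,U_N$ are fresh independent uniform Clifford unitaries on $m_l$ qubits. Then $|\mathcal F_0|=N^9$. Put

$$
\kappa_l=\frac{22-5l}N,\qquad\delta_l=\Pr[\lambda(\mathcal F_l,v_{m_l})>\kappa_l],
$$

where the list and the vector are independent. Lemma S7 gives $\delta_4\le2N^22^{-\sqrt{m_4}}$.

To bound $\delta_l$, condition on $\mathcal F_{l+1}$ and $v_{m_l}$, and apply Lemma S5 to each $U_i$ with $\kappa=\kappa_{l+1}$. The parameter $\delta'$ has mean $\delta_{l+1}$, because the blocks have the law of $v_{m_{l+1}}$. A set of outcomes with density at most $N2^{-\ell}<2^{-m_l}$ is empty. Hence all terms $\Theta$ vanish, except with probability $2N^23^\alpha\delta_{l+1}$.

For each fixed $j$, Lemma S4 applies to the list $(V_jU_i)_{i\le N}$. Outside the exceptional events, averaging Eq. (S2) over $i$ gives $\lambda\le3/N+\kappa_{l+1}+2/N=\kappa_l$. Thus

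$$
\delta_l\le N2^{-\sqrt{m_l}}+2N^23^\alpha\delta_{l+1}.
$$

After four iterations, and for large $C_*$,

$$
2N3^\alpha\delta_0\le M^C2^{-\sqrt{m_4}}\le\frac1{e^2N}. \tag{S7}
$$

*The full list.* Let $J=\lceil4N(n/m_0+\ln(3/\delta))\rceil$. Take independent copies $\mathcal F_0^{(1)},\dots,\mathcal F_0^{(J)}$ of $\mathcal F_0$ and independent uniform $n$-qubit Clifford unitaries $U_1,\dots,U_J$. Let $\mathcal F$ be the concatenation of the lists $\mathcal F_0^{(i)}\circ U_i$. It has $JN^{10}$ tests, and its distribution does not depend on $\phi$.

Apply Lemma S5 with $v=\phi$ and $\kappa=\kappa_0$. Since $\lambda$ is invariant under rescaling its vector argument, $\delta'$ has mean $\delta_0$. Let $e_i$ indicate that the $i$th set $O$ has density above $N2^{-\ell}$, and put $Z_i=\operatorname{avg}_j\Omega^{m_0}_{V_jU_i}(\phi)-\sigma$. Equation (S2) yields

$$
\lambda(\mathcal F,\phi)\le\frac{24}N+\operatorname*{avg}_ie_i+\big\|\operatorname*{avg}_iZ_i\big\|+\big\|\operatorname*{avg}_i(1-e_i)\Theta_i\big\| .
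$$

By Eq. (S7), $\mathbb Ee_i\le1/(e^2N)$. By Eq. (S6), the first average exceeds $1/N$ with probability at most $e^{-J/N}\le\delta/3$.

By Lemma S8, both $\|\mathbb EZ_i\|$ and $\|\mathbb E(1-e_i)\Theta_i\|$ are at most $\mu=5\cdot2^{-m_0/2}$. For large $C_*$, we have $e\mu N\le2^{-m_0/4}$. By Eq. (S6), each of the last two terms exceeds $1/N$ with probability at most $2^{n-m_0J/(4N)}\le\delta/3$.

Hence $\lambda(\mathcal F,\phi)\le27/N\le r$ with probability at least $1-\delta$. Lemma 1 converts $\mathcal F$ into $(K+1)JN^{10}$ Clifford circuits with weights bounded by $K+1$. Since $K\le N^C$, this proves Theorem 1. ∎
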